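\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\range}{\mathcal{R}}

\title{Last-Iterate Convergence with Optimism: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daskalakis, Ilyas, Syrgkanis and Zeng
on the last iterate of Optimistic Mirror Descent (OMD) in bilinear zero-sum
games, including its step-by-step inequality with the stated constants. View
the gradient of the game as a moving point. In each step of OMD, its squared
length changes by exactly its squared acceleration minus its squared velocity.
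A two-line induction shows that the velocity is the larger of the two, and the
theorem follows. The proof does not diagonalize the dynamics or introduce an
auxiliary potential. It also gives more: for a payoff matrix of norm at most
one, of any shape and rank, and any step size below $1/2$, the gradient norm
contracts by a fixed factor at every step from the third on.
\end{abstract}

\section{Introduction}

When both players of a zero-sum game run gradient descent, their strategies can
spiral away from equilibrium. Optimistic Mirror Descent (OMD)
\citep{Popov,Rakhlin} corrects each step by using the latest gradient as a
forecast of the next one. \citet{DISZ} proposed it for training generative
adversarial networks, and supported the proposal with a theorem on the bilinear
game $\min_x\max_y x^TAy$. The theorem says that, from the third step on, the
squared gradient norm $\Delta_t$ shrinks by a fixed factor \emph{at each step},
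up to an additive error that is cubic in the step size. Their proof expands the
update rule four steps into the past and uses four lemmas to run an induction
on an infinite family of quadratic forms.

Convergence in this game has since been proved in several ways. \citet{Liang}
obtained a geometric rate for square nonsingular $A$, and \citet{Mokhtari}
obtained one by comparing OMD with the proximal point method. The
characteristic roots of the dynamics determine the exact range of stable step
sizes and the exact asymptotic rate \citep{Zhang,Anagnostides,Montbrun}. The
shortest route to convergence that we know of is of this kind: split the game
into scalar games and solve a complex quadratic for each \citep[see][]{Xue}.
However, neither stability nor a bound $\Delta_t\le C\lambda^t$ compares
$\Delta_t$ with $\Delta_{t-1}$. Each scalar trajectory is a sum of two
geometric sequences, so to reach the step-by-step inequality by this route one
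still has to compute their coefficients and estimate their cross term.

A second line of work uses potential functions, and applies to all monotone
Lipschitz operators \citep{Popov,Malitsky,Gorbunov,Cai}. There the quantity
that decreases is a distance or a gradient norm together with correction terms.
Closest in spirit to our argument is the work of \citet{Lazarsfeld} on
optimistic multiplicative weights. They show that an uncorrected energy
decreases at each step, by extracting a leading term and absorbing the
remainders when the step size is small.

\paragraph{Contributions.}
We prove the whole theorem of \citet{DISZ} from one identity and one
inequality. Let $v_t$ and $a_t$ be the first and second differences of the
sequence of gradients, which we call its velocity and acceleration. Then, for
$t\ge2$,
\[
\Delta_{t+1}-\Delta_t=\|a_{t+1}\|^2-\|v_t\|^2
\qquad\text{and}\qquad
\|a_t\|\le\|v_t\|.
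\]
We claim no novelty for the identity. It is what the basic estimate of
\citet{Malitsky} for the reflected gradient method becomes when the operator is
linear and skew-symmetric and there are no constraints. Our contribution is the
observation that the inequality holds at $t=2$ and is preserved by the
dynamics. Because of it, $\Delta_t$ itself contracts, and there are no roots,
correction terms or remainders to estimate. The same few lines improve the
constants of the theorem, enlarge its range of step sizes, and remove its
assumption that the starting point lies in a particular subspace.

\section{Preliminaries: Bilinear Games and Optimistic Mirror Descent}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix, $\range(\cdot)$ is the column space, and $X^+$ is the
Moore--Penrose inverse of $X$. Fix a real matrix $A\ne0$ with $\|A\|\le1$. (If
$A=0$, every point is an equilibrium and nothing moves.) On the unconstrained
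game $\min_x\max_y x^TAy$, OMD with step size $\eta>0$ computes, for $t\ge0$,
\begin{equation}\label{eq:omd}
\begin{aligned}
x_{t+1}&=x_t-2\eta Ay_t+\eta Ay_{t-1},\\
y_{t+1}&=y_t+2\eta A^Tx_t-\eta A^Tx_{t-1}.
\end{aligned}
\end{equation}
As is customary, we stack the two players and write this as
\begin{equation}\label{eq:stacked}
z_{t+1}=z_t-\eta J(2z_t-z_{t-1}),\qquad
z_t=\begin{pmatrix}x_t\\y_t\end{pmatrix},\qquad
J=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.
\end{equation}
The equilibria form the kernel of $J$. Progress is measured by
\[
\Delta_t=\|A^Tx_t\|^2+\|Ay_t\|^2=\|Jz_t\|^2 .
\]
Thus $\sqrt{\Delta_t}$ is the distance from $z_t$ to the set of equilibria in
the seminorm $\|Jz\|=\sqrt{x^TAA^Tx+y^TA^TAy}$.

Put $\gamma=\|(AA^T)^+\|$. Then $1/\gamma$ is the least nonzero eigenvalue of
$AA^T$, and hence of $A^TA$. In particular $\gamma\ge1$. We need three facts
about $J$:
\begin{equation}\label{eq:facts}
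\ip{u}{Ju}=0\ \text{ and }\ \|Ju\|\le\|u\|\ \text{ for all }u,
\qquad
\|Ju\|^2\ge\|u\|^2/\gamma\ \text{ for }u\in\range(J).
\end{equation}
They hold because $J^T=-J$, the matrix $J^TJ$ is block diagonal with blocks
$AA^T$ and $A^TA$, and $\range(J)=\range(A)\times\range(A^T)$ is orthogonal to
the kernel of $J^TJ$.

\section{An Illustrative Example: The Game $xy$}

The first three steps in the smallest game already limit what a step-by-step
bound can say. The calculation is in Appendix~\ref{app:omitted}.

\begin{proposition}\label{prop:example}
If $A=(1)$ and $z_{-1}=2z_0$, then
$\Delta_2=(1+\eta^2)\Delta_0$ and $\Delta_3=(1+4\eta^4)\Delta_0$.
\end{proposition}

Here $\gamma=1$. For $z_0\neq0$, the second step moves away from equilibrium,
and the third moves closer exactly when $\eta<1/2$. Moreover,
$\Delta_3=(1-\eta^2)\Delta_2+5\eta^4\Delta_0$. So a bound with the factor
$1-\eta^2$ needs an additive error, and a bound without an additive error needs
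a slightly larger factor. We prove a bound of the second kind and deduce one of
the first.

\section{Last-Iterate Convergence of Optimistic Mirror Descent}

The following is Theorem~1 of \citet{DISZ}. We prove it in
Appendix~\ref{app:main}.

\begin{theorem}[Last-iterate convergence]\label{thm:main}
Let $A\neq0$, $\|A\|\le1$, $\gamma=\|(AA^T)^+\|$ and $0<\eta<1/(3\gamma^2)$.
Run \eqref{eq:omd} from $x_0\in\range(A)$ and $y_0\in\range(A^T)$, with
$x_{-1}=2x_0$ and $y_{-1}=2y_0$. Then
\begin{gather*}
\Delta_1=\Delta_0\ge\frac{\Delta_2}{(1+\eta)^2},\\
\Delta_t\le\Bigl(1-\frac{\eta^2}{\gamma^2}\Bigr)\Delta_{t-1}+16\eta^3\Delta_0
\qquad\text{for all }t\ge3.
\end{gather*}
Furthermore, $\limsup_{t\to\infty}\Delta_t=O(\eta\gamma^2\Delta_0)$, and for
all large $t$ the distance from $z_t$ to the equilibria in the seminorm
$\|Jz\|$ is $O(\sqrt\eta\,\gamma\sqrt{\Delta_0})$.
\end{theorem}

The proof shows that $\Delta_t\le\rho\,\Delta_{t-1}$ for all $t\ge3$ whenever
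$0<\eta<1/2$, where
\begin{equation}\label{eq:rho}
\rho=1-\frac{1-4\eta^2}{(1+\eta)^2}\cdot\frac{\eta^2}{\gamma}\ \in(0,1).
\end{equation}
By Proposition~\ref{prop:example}, neither $t\ge3$ nor $\eta<1/2$ can be
relaxed in a statement of strict contraction at every step. For comparison,
\citet[Theorem~2.4]{Montbrun} show that convergence persists for
$\eta\|A\|<1/\sqrt3$, and that for $\eta\|A\|<1/2$ the exact asymptotic ratio
of squared distances is $\frac12\bigl(1+\sqrt{1-4\eta^2/\gamma}\bigr)$. Both
this ratio and $\rho$ equal $1-(1+O(\eta))\eta^2/\gamma$.

Appendix~\ref{app:general} extends the convergence to arbitrary pairs
$(z_{-1},z_0)$ and to payoffs with linear terms.

\appendix

\section{Last-Iterate Convergence in Bilinear Games}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define the gradient, its velocity and its acceleration by
\[
g_t=Jz_t,\qquad v_t=g_t-g_{t-1},\qquad a_t=v_t-v_{t-1},
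\]
so that $\Delta_t=\|g_t\|^2$. Multiplying \eqref{eq:stacked} by $J$, and then
taking differences, gives
\begin{align}
v_{t+1}&=-\eta J(g_t+v_t) &&(t\ge0),\label{eq:v}\\
a_{t+1}&=-\eta J(v_t+a_t) &&(t\ge1).\label{eq:a}
\end{align}
We first prove a contraction, and then obtain Theorem~\ref{thm:main} from its
corollary.

\begin{theorem}\label{thm:strong}
Let $0<\eta<1/2$, let $z_0$ be arbitrary, and let $z_{-1}=2z_0$. Then
$\Delta_1=\Delta_0$, $\Delta_2\le(1+\eta^2)\Delta_0$, and
$\Delta_{t+1}\le\rho\,\Delta_t$ for all $t\ge2$, with $\rho$ as in
\eqref{eq:rho}.
\end{theorem}

\begin{proof}
Since $v_0=-g_0$, Eq.~\eqref{eq:v} gives $v_1=0$ and $v_2=-\eta Jg_0$, which is
orthogonal to $g_0$. Hence $\Delta_1=\Delta_0$ and
$\Delta_2=\Delta_0+\|v_2\|^2\le(1+\eta^2)\Delta_0$.

We claim that $\|a_t\|\le\|v_t\|$ for all $t\ge2$. It holds at $t=2$, where
$a_2=v_2$. If it holds at $t$, then $v_{t+1}=v_t+a_{t+1}$, Eq.~\eqref{eq:a} and
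$\ip{v_t}{Jv_t}=0$ give
\[
\|v_{t+1}\|^2-\|a_{t+1}\|^2
=\|v_t\|^2+2\ip{v_t}{a_{t+1}}
=\|v_t\|^2-2\eta\ip{v_t}{Ja_t}
\ge(1-2\eta)\|v_t\|^2\ge0,
\]
which proves the claim.

Now fix $t\ge2$. By \eqref{eq:v}, $v_{t+1}$ is orthogonal to $g_t+v_t$, so
\begin{equation}\label{eq:energy}
\Delta_{t+1}-\Delta_t
=\|v_{t+1}\|^2+2\ip{g_t}{v_{t+1}}
=\|v_{t+1}\|^2-2\ip{v_t}{v_{t+1}}
=\|a_{t+1}\|^2-\|v_t\|^2 .
\end{equation}
The claim controls both terms on the right. With \eqref{eq:a}, it gives
$\|a_{t+1}\|\le2\eta\|v_t\|$. With \eqref{eq:v} at time $t-1$, which reads
$v_t=-\eta J(g_t-a_t)$, it gives $\eta\|Jg_t\|\le(1+\eta)\|v_t\|$. Therefore
\[
\Delta_t-\Delta_{t+1}
\ge(1-4\eta^2)\|v_t\|^2
\ge\frac{1-4\eta^2}{(1+\eta)^2}\,\eta^2\|Jg_t\|^2
\ge(1-\rho)\Delta_t,
\]
where the last step is \eqref{eq:facts} for $g_t\in\range(J)$.
\end{proof}

\begin{corollary}\label{cor:additive}
In the setting of Theorem~\ref{thm:strong}, $\Delta_t\to0$ geometrically, and
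\[
\Delta_t\le\Bigl(1-\frac{\eta^2}{\gamma}\Bigr)\Delta_{t-1}
+\frac{4\eta^3}{\gamma}\Delta_0\qquad\text{for all }t\ge3 .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:strong},
$\Delta_s\le\rho^{s-2}\Delta_2\le\frac54\rho^{s-2}\Delta_0$ for $s\ge2$. Also
\[
\rho=1-\frac{\eta^2}{\gamma}
+\frac{2+5\eta}{(1+\eta)^2}\cdot\frac{\eta^3}{\gamma}
\le1-\frac{\eta^2}{\gamma}+\frac{3\eta^3}{\gamma}.
\]
Insert this in $\Delta_t\le\rho\,\Delta_{t-1}$ and use
$3\Delta_{t-1}\le\frac{15}{4}\Delta_0\le4\Delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma\ge1$, we have $\eta<1/3$, so Theorem~\ref{thm:strong} and
Corollary~\ref{cor:additive} apply. They give the displayed assertions, because
$1+\eta^2\le(1+\eta)^2$, $1/\gamma\ge1/\gamma^2$ and $4/\gamma\le16$. They also
give $\Delta_t\le\frac54\rho^{t-2}\Delta_0\le\eta\gamma^2\Delta_0$ for all
large $t$. This proves the last sentence, since the distance in question is
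$\sqrt{\Delta_t}$.
\end{proof}

In their appendix, \citet{DISZ} also state the same inequalities for the higher
forms $\Delta^i_t=\|J^{i+1}z_t\|^2$, $i\geq0$. These follow by applying
Theorem~\ref{thm:main} to the trajectory $J^iz_t$ and noting that
$\Delta^i_0\le\Delta_0$.

\subsection{General Bilinear Games}\label{app:general}

For the payoff $x^TAy+b^Tx+c^Ty+d$, put $h=(b,-c)$. The equilibria are the
solutions of $Jz+h=0$, and OMD becomes
\begin{equation}\label{eq:affine}
z_{t+1}=z_t-\eta J(2z_t-z_{t-1})-\eta h .
\end{equation}
Since $J$ is skew-symmetric, its range and kernel are orthogonal complements.
So we can write $h=Jw+h_0$ with $Jh_0=0$, and an equilibrium exists exactly
when $h_0=0$.

\begin{theorem}
Let $0<\eta<1/2$ and run \eqref{eq:affine} from arbitrary $z_{-1}$ and $z_0$.
Then $z_t+\eta t h_0$ converges, with error $O(\rho^{t/2})$ in the Euclidean
norm. If the game has an equilibrium, then $z_t$ converges to one. Otherwise
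$z_t$ drifts to infinity with limiting velocity $-\eta h_0$.
\end{theorem}

\begin{proof}
A trajectory covered by Theorem~\ref{thm:strong} has increments
$-\eta(2g_t-g_{t-1})=O(\rho^{t/2})$. It therefore converges at this rate, and
its limit lies in the kernel of $J$ because $g_t\to0$.

The sequence $\tilde z_t=z_t+w+\eta th_0$ satisfies \eqref{eq:stacked}. Let
$p_t$ and $q_t$ be the trajectories of Theorem~\ref{thm:strong} with
$p_0=\tilde z_{-1}-\tilde z_0$ and $q_0=2\tilde z_0-\tilde z_{-1}$. Since
$p_{-1}=2p_0$ and $q_1=q_0$, the equation $\tilde z_t=p_t+q_{t+1}$ holds at
$t=-1$ and $t=0$, and hence at all times by linearity. So $\tilde z_t$
converges at the stated rate to some $\tilde z$ with $J\tilde z=0$. If $h_0=0$,
then $z_t\to\tilde z-w$ and $J(\tilde z-w)+h=0$. If $h_0\ne0$, then
$z_t=-\eta th_0+\tilde z-w+O(\rho^{t/2})$.
\end{proof}

\subsection{Omitted Proof}\label{app:omitted}

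\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $J$ is a rotation by a right angle, so $J^2=-I$ and $\Delta_t=\|z_t\|^2$.
From \eqref{eq:stacked},
\[
z_1=z_0,\qquad z_2=z_0-\eta Jz_0,\qquad z_3=(1-2\eta^2)z_0-2\eta Jz_0 .
\]
The vectors $z_0$ and $Jz_0$ are orthogonal and have equal length, and
$(1-2\eta^2)^2+4\eta^2=1+4\eta^4$.
\end{proof}

\end{document}
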